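\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[appendix=append,bibliography=common]{apxproof}

\newtheoremrep{theorem}{Theorem}
\newtheoremrep{lemma}[theorem]{Lemma}
\newtheoremrep{corollary}[theorem]{Corollary}

\newcommand{\Lmu}{\ensuremath{\mathrm{L}\mu}}
\newcommand{\atp}{\mathsf{atp}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\red}{\mathrm{r}}
\newcommand{\black}{\mathrm{b}}
\newcommand{\conj}{\mathrm{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\win}{\mathfrak{w}}
\newcommand{\lose}{\mathfrak{l}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{Monotone Recurrent Graph Neural Networks\\ and the Alternation Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

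\begin{document}
\maketitle

\begin{abstract}
Recurrent GNNs with monotone updates and bounded embeddings converge for a reason that can be
read off their weights. With set-based aggregation and finitely many limit embeddings, they are
known to miss even simple nested fixed points. We show that without the finiteness assumption
they express the whole modal $\mu$-calculus on finite directed graphs, and nothing more within
MSO. The embeddings are exact reals, and the verdict is a threshold test on the limit.
Our activation functions oscillate, and we prove that the attainable alternation depends on this.
For max aggregation and iteration from the top embedding, piecewise-linear updates express all
$\Box$-free formulas of type $\mu\nu$ but not all of type $\nu\mu$. In the same setting,
o-minimal updates, which include those built from ReLU, tanh and the logistic function, express
all $\Box$-free formulas of type $\nu\mu\nu$ but not all of type $\mu\nu\mu$.
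Piecewise-linear monotone nets also miss a formula of the calculus when they have both max and
min aggregation and start from either end. Finally, if monotonicity is dropped, ReLU nets with
max aggregation express the whole calculus while converging asymptotically to Boolean embeddings.
\end{abstract}

\section{Introduction}

Translations between graph neural networks (GNNs) and logic tell us which properties an
architecture can represent, and they turn networks into symbolic explanations. For a fixed
number of layers, the relevant logics are modal \citep{barcelo}. For recurrent GNNs, the natural
benchmark is the modal $\mu$-calculus \Lmu, whose strength comes from alternating least and
greatest fixed points. The translations of \citet{bollen25} and \citet{bollen26} cover the whole
calculus. They evaluate the fixed points one inside the other, using counters and either a
halting classifier or a protocol that simulates one. Termination follows from an analysis of the
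simulated program, and is not visible in the weights.

\citet{bonet} asks for nets whose good behavior can be checked from the weights, and shows that
monotone nets with set-based aggregation are such a class. Assuming a finite \emph{vocabulary}
of limit embeddings, he matches his \textsc{Ratchet} nets with the Boolean combinations of
reachability and safety properties. He also proves that no regular and admissible net with finite
vocabulary computes even $\nu Y.\Diamond Y$. He concludes that alternation is the price of the
approach, and leaves open what can be gained with an infinite vocabulary.

We show that the price need not be paid. A single monotone iteration over the reals can evaluate
fixed points of any alternation depth. How much alternation it reaches is governed by the
geometry of the update function. Our contributions are as follows.

\begin{enumerate}[leftmargin=*,label=$\bullet$]
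\item \emph{All of \Lmu\ by one monotone iteration.} Every formula compiles into a monotone net
with max and min aggregation, whose verdict is an exact threshold test on the limit
(Theorem~\ref{thm:full}). Within MSO, monotone nets compute exactly \Lmu\
(Corollary~\ref{cor:mso}). The nets use non-negative weights, pairwise max and min, and
activations with infinitely many isolated intervals of increase and decrease relative to the
identity.

\item \emph{A barrier for piecewise-linear nets.} No piecewise-linear monotone net computes the
formula $\chi$ of Theorem~\ref{thm:pl}. This holds for arbitrary width, real weights and readout,
with both aggregators, and for iteration from either end. It covers the nets with non-negative
weights and clipped ReLU considered by Bonet, with no assumption on the vocabulary.

\item \emph{A barrier for the standard smooth activations.} For max aggregation and iteration
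from the top, no monotone net definable in an o-minimal structure solves parity games with
priorities $1,2,3$ (Theorem~\ref{thm:tame}). In that setting both barriers are at the lowest
possible level of the alternation hierarchy (Theorem~\ref{thm:low}, Table~\ref{tab}).

\item \emph{All of \Lmu\ with a finite vocabulary.} Without monotonicity, every formula compiles
into a regular ReLU net with max aggregation whose limit embeddings are Boolean
(Theorem~\ref{thm:vocab}). So Bonet's barrier fails as soon as either finiteness of the
vocabulary or admissibility is removed.
\end{enumerate}

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Updates & Compute all $\Diamond$-systems of index & Miss a $\Diamond$-system of index\\
\midrule
piecewise linear & $[0,1]$ \ ($\mu\nu$) & $[1,2]$ \ ($\nu\mu$)\\
o-minimal & $[0,2]$ \ ($\nu\mu\nu$) & $[1,3]$ \ ($\mu\nu\mu$)\\
continuous & any & none\\
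\bottomrule
\end{tabular}
\caption{Monotone nets with max aggregation, iterated from the top embedding.
A $\Diamond$-system is a formula without $\Box$, and its index is its range of priorities.}
\label{tab}
\end{table}

Monotone max-aggregation GNNs are a standard choice when rules are to be extracted from a trained
model, because with a fixed number of layers they correspond to Datalog \citep{tena22}. One might
expect their recurrent versions to stay close to a single least or greatest fixed point. Our
results show that they do not, and that replacing ReLU by a polynomial activation can strictly
increase their logical power.

\paragraph{Roadmap.} We fix the model and recall the game semantics of formulas. We then give the
translations into monotone nets, the two barriers, and the construction with finite vocabulary.
Related work and conclusions follow. Proofs are in the appendix.

\section{GNNs with Set-Based Aggregation}

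Graphs $x$ are finite and directed. Each vertex $u$ has an atomic type $\atp(u)$ from a fixed
finite set, and a set $N(u)$ of successors. A query is a set of pointed graphs $(x,u)$. Vectors
are compared componentwise, and $\vee,\wedge$ denote their componentwise maximum and minimum.

A \emph{net} of width $W$ has, for each atomic type $\alpha$, an initial embedding
$e_\alpha\in[0,1]^W$ and a continuous update $f_\alpha:[0,1]^{3W}\to[0,1]^W$. The components of
an embedding are its \emph{registers}. For $\alpha=\atp(u)$, the run is
\[
u^{(0)}=e_\alpha,\qquad
u^{(k+1)}=f_\alpha\Bigl(u^{(k)},\ \max_{v\in N(u)}v^{(k)},\ \min_{v\in N(u)}v^{(k)}\Bigr),
\]
with $\max\emptyset=\zero$ and $\min\emptyset=\one$. A \emph{max net} ignores the last argument.
If the run converges on every graph, we call its limit $\Phi(x,u)$, or $\Phi_u$, the \emph{value}
of $(x,u)$. Bisimilar pointed graphs have the same run, and hence the same value. The net
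\emph{computes} a query if membership is a function of the value. This function is the
\emph{readout}.

We use the following notions from \citet{bonet}. For a finite set $S$ of embeddings, let
$F_\alpha(S)$ be the limit of the iteration $z\mapsto f_\alpha(z,\max S,\min S)$ started at
$e_\alpha$. A converging net is \emph{regular} if always
$\Phi_u=F_{\atp(u)}(\{\Phi_v\mid v\in N(u)\})$. Its \emph{vocabulary} is the topological closure
of the least set closed under the operators $F_\alpha$. It is \emph{admissible} if iterating
these operators on any graph, starting from $F_{\atp(u)}(\emptyset)$, converges to $\Phi$.

\subsection{Monotone Nets}

A net is \emph{monotone} if every $f_\alpha$ is non-decreasing and the net is either
\emph{ascending} (all $e_\alpha=\zero$) or \emph{descending} (all $e_\alpha=\one$). The run of a
monotone net is a bounded monotone sequence. It therefore converges, to the least or the greatest
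fixed point of the global update, respectively. The condition on $f_\alpha$ is visible in the
parameters whenever $f_\alpha$ is composed of affine maps with non-negative weights,
non-decreasing activations, and pairwise max and min, as in the networks of \citet{sill}.

The \emph{dual} of a net has updates $\one-f_\alpha(\one-z,\one-m,\one-M)$ on arguments
$(z,M,m)$, initial embeddings $\one-e_\alpha$, and values $\one-\Phi$. Duality exchanges
ascending with descending, and max with min.

A net is \emph{piecewise linear} if its updates are. It is \emph{tame} if its updates are
definable, with real parameters, in an o-minimal expansion of the real field. Updates built from
polynomials, ReLU, clipping, tanh, the logistic function, softplus and GELU are tame
\citep{wilkie,speissegger}. The only property of o-minimality that we need is the Monotonicity
Theorem: a definable function on an interval splits into finitely many pieces, on each of which it
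is continuous and either constant or strictly monotone \citep[Chapter~3]{vdd}.

The next lemma eliminates the dependence of a vertex on its own state. A map is \emph{semilinear}
if its graph is a Boolean combination of half-spaces.

\begin{lemmarep}[Local equations]\label{lem:local}
For a descending monotone net, let $G_\alpha(M,m)$ be the greatest $z$ with
$z\le f_\alpha(z,M,m)$.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item $G_\alpha$ is non-decreasing, and $y_k\to y$ implies $\limsup_k G_\alpha(y_k)\le
G_\alpha(y)$. In particular, it is continuous from above. It is semilinear if the net is piecewise
linear, and it is definable in any expansion of the real field that defines $f_\alpha$.
\item On every graph, $\Phi$ is the greatest family $(X_u)_u$ such that
$X_u\le G_{\atp(u)}(\max_{v\in N(u)}X_v,\min_{v\in N(u)}X_v)$ for all $u$. It satisfies these
inequalities with equality.
\end{enumerate}
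\end{lemmarep}
\begin{proof}
(a) By the Knaster--Tarski theorem, $G_\alpha(y)$ exists, is a fixed point of
$z\mapsto f_\alpha(z,y)$, and is non-decreasing in $y$. If $y_k\to y$ and $G_\alpha(y_k)\to z$
along a subsequence, then $z=f_\alpha(z,y)$ by continuity, so $z\le G_\alpha(y)$. The definition
of $G_\alpha$ is first-order, and first-order definitions preserve semilinearity by
Fourier--Motzkin elimination.

(b) Let $X$ satisfy the inequalities, and let $X'_u\ge X_u$ be their right-hand sides. Then
\[
X'_u=f_{\atp(u)}\bigl(X'_u,\max_v X_v,\min_v X_v\bigr)\le
f_{\atp(u)}\bigl(X'_u,\max_v X'_v,\min_v X'_v\bigr).
\]
So $X'$ is a post-fixed point of the global update, and $X\le X'\le\Phi$. The family $\Phi$
satisfies the inequalities because it is a fixed point of the global update. Taking $X=\Phi$
gives $X'=\Phi$.
\end{proof}

\section{Formulas and Their Games}\label{sec:games}

We present formulas as alternating parity automata, which we call \emph{systems}. A system has a
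finite set $Q$ of states with an initial state $q_0$. For each type $\alpha$ and state $q$, it has
a priority $\Omega_\alpha(q)\in\mathbb N$ and a term $\delta_\alpha(q)$. Terms are built with
$\land,\lor$ from $\top$, $\bot$, and the atoms $q'$, $\Diamond q'$, $\Box q'$ for $q'\in Q$.
The system has \emph{index} $[i,j]$ if its priorities lie between $i$ and $j$. It is a
\emph{$\Diamond$-system} if $\Box$ does not occur.

On a graph $x$, two players move between the $n=|V(x)|\cdot|Q|$ \emph{positions} $a=(u,q)$. The
priority of $a$ is $\Omega(a)=\Omega_{\atp(u)}(q)$. From $a$, the players descend through the term
$\delta_{\atp(u)}(q)$. Even chooses at $\lor$ and picks the successor at $\Diamond$, and Odd does
so at $\land$ and $\Box$. Even wins at $\top$, Odd wins at $\bot$, and a player who cannot pick a
successor loses. Even wins an infinite play iff the largest priority seen infinitely often is
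even. The system accepts $(x,u)$ iff Even wins from $(u,q_0)$.

Systems and formulas of \Lmu\ translate effectively into each other. A formula yields a system
with one state per subformula, which is a $\Diamond$-system if the formula, in negation normal
form, has no $\Box$ \citep{ej,wilke}.

Terms can also be evaluated on a valuation $z$ that maps positions to $[0,1]$. We read $\lor$ and
$\Diamond$ as max, $\land$ and $\Box$ as min, $\top$ as $1$, and $\bot$ as $0$. Write
$\delta[z](a)$ for the result at position $a$.

Parity games are positionally determined \citep{ej}: the positions split into two winning regions,
and each player has one memoryless strategy that wins on all of their region. For a position $a$,
let $\nxt(a)$ be the set of positions that can follow $a$ when its winner plays this strategy.
These positions have the same winner as $a$. The largest priority on a $\nxt$-cycle is even in
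Even's region and odd in Odd's region. By induction on terms, every valuation $z$ satisfies
\begin{align}
\delta[z](a)&\ge\min\bigl(\{1\}\cup\{z(b)\mid b\in\nxt(a)\}\bigr)
&&\text{in Even's region,}\label{eq:even}\\
\delta[z](a)&\le\max\bigl(\{0\}\cup\{z(b)\mid b\in\nxt(a)\}\bigr)
&&\text{in Odd's region.}\label{eq:odd}
\end{align}

For $a$ in Even's region, let $\sigma_j(a)$ be the largest number of occurrences of priority
$2j+1$ on a possibly empty $\nxt$-path from $a$ that has no larger priority. These are the usual
signatures \citep{se,jur00}. No position of priority $2j+1$ repeats on such a path, so
$\sigma_j(a)\le n$. For $b\in\nxt(a)$,
\begin{equation}\label{eq:sig}
\Omega(a)\le 2j+1\ \Rightarrow\ \sigma_j(a)\ge\sigma_j(b),\qquad
\Omega(a)=2j+1\ \Rightarrow\ \sigma_j(a)\ge\sigma_j(b)+1 .
\end{equation}

\section{Translating Formulas into Monotone Nets}

A \emph{gate} is a continuous non-decreasing map $g:[0,1]\to[0,1]$ with $g(0)=0$. Given a system
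and a gate $g_p$ for each priority $p$, the \emph{gate net} is the descending monotone net with
one register per state and update
\[
z^{(k+1)}(a)=g_{\Omega(a)}\bigl(\delta[z^{(k)}](a)\bigr).
\]
It is a max net for a $\Diamond$-system. We write $\Phi(a)$ for the limit of register $q$ at
vertex $u$, where $a=(u,q)$. We want this limit to be positive exactly when Even wins from $a$.

\begin{lemmarep}[Gates]\label{lem:gates}
Consider a gate net on a graph.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item Suppose that every composition of gates whose largest priority is odd maps each $y>0$
strictly below $y$. Then $\Phi$ vanishes on Odd's region.
\item Suppose that $y$ maps Even's region to $[0,1]$, with $y(a)\le g_{\Omega(a)}(1)$ and
$y(a)\le g_{\Omega(a)}(y(b))$ for all $b\in\nxt(a)$. Then $\Phi\ge y$ on Even's region.
\end{enumerate}
\end{lemmarep}
\begin{proof}
(a) Suppose $\Phi(a)>0$ in Odd's region. Then $\delta[\Phi](a)>0$, so by \eqref{eq:odd} some
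$b\in\nxt(a)$ has $\Phi(b)>0$ and $\Phi(a)\le g_{\Omega(a)}(\Phi(b))$. Repeating this step, we
reach a $\nxt$-cycle of positions with positive values. For a position $a'$ on it,
$\Phi(a')\le g(\Phi(a'))$, where $g$ is the composition of the gates around the cycle. The largest
priority on the cycle is odd, which contradicts the assumption.

(b) Extend $y$ by $0$ to Odd's region. By \eqref{eq:even}, it is a post-fixed point of the global
update, so it lies below the greatest fixed point.
\end{proof}

Odd priorities should push values down, and even priorities should push them up. The difficulty
is that each priority has to outweigh arbitrarily many occurrences of the smaller ones. We solve
it with nested staircases. Let the priorities be at most $2J+1$. For $0\le j\le J$, $y\in(0,1]$
and $s\ge1$, put
\[
\phi_j(y)=y^{-2^{J-j}},\qquad
\kappa(s)=\max\bigl(\lfloor s\rfloor,\ 2s-\lfloor s\rfloor-1\bigr).
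\]
The map $\kappa$ is a continuous, non-decreasing substitute for rounding down. It satisfies
$\lfloor s\rfloor\le\kappa(s)\le s$, and $\kappa(s)=\lfloor s\rfloor$ when the fractional part of
$s$ is at most $\frac12$. Define gates by $g_p(0)=0$ and
\begin{equation}\label{eq:gates}
g_{2j}(y)=\phi_j^{-1}\bigl(\kappa(\phi_j(y))\bigr),\qquad
g_{2j+1}(y)=\phi_j^{-1}\bigl(\phi_j(y)+1\bigr).
\end{equation}
In the coordinate $\phi_j$, priority $2j+1$ advances by one step, and priority $2j$ rounds back
towards the start of the current step.

\begin{theoremrep}[Logic-to-net]\label{thm:full}
For every system one can construct two monotone nets with one register per state, such that for
every pointed graph $(x,u)$ the following hold, where $n=|V(x)|\cdot|Q|$.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item The first net is descending. Its register $q_0$ has limit at least $1/(4n+2)$ if $(x,u)$ is
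accepted, and limit $0$ otherwise.
\item The second net is ascending. Its register $q_0$ has limit $1$ iff $(x,u)$ is accepted.
\end{enumerate}
For a $\Diamond$-system, both are max nets.
\end{theoremrep}
\begin{proof}
For (a), take the gate net for \eqref{eq:gates}. Each $\phi_j$ is a decreasing bijection from
$(0,1]$ onto $[1,\infty)$, and $\phi_{j-1}=\phi_j^2$. The gates are continuous at $0$ because
$\kappa(s)\ge s-1$.

\step{Odd's region.} Consider a composition whose largest priority is $2j+1$, and follow the
integer $\lfloor\phi_j(y)\rfloor$. Odd gates decrease $y$, so they do not decrease this integer,
and $g_{2j+1}$ increases it by one. Now consider $g_{2i}$ with $i\le j$. If $\phi_j(y)\ge t$ for
an integer $t\geq1$, then $\phi_i(y)\ge t^{2^{j-i}}$, which is an integer. Hence
$\kappa(\phi_i(y))\ge t^{2^{j-i}}$, that is, $\phi_j(g_{2i}(y))\ge t$. So the composition strictly
increases $\lfloor\phi_j(y)\rfloor$ and strictly decreases $y$. Lemma~\ref{lem:gates}(a) applies.

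\step{Even's region.} Define integers
\[
s_J(a)=2n+1+2\sigma_J(a),\qquad s_{j-1}(a)=s_j(a)^2+2\sigma_{j-1}(a),
\]
all at least $2n+1$, and let $y(a)=\phi_0^{-1}(s_0(a))$. We claim that
\begin{equation}\label{eq:digits}
s_j(a)\le\phi_j(y(a))\le s_j(a)+\tfrac12\qquad(0\le j\le J).
\end{equation}
This is clear for $j=0$. If it holds for $j-1$, then $\phi_j(y(a))^2$ lies between $s_j(a)^2$ and
$s_j(a)^2+2n+\frac12$. The latter is at most $(s_j(a)+\frac12)^2$, which proves the claim for $j$.

Let $\Omega(a)\in\{2j,2j+1\}$ and $b\in\nxt(a)$. By \eqref{eq:sig},
$\sigma_i(a)\ge\sigma_i(b)$ for all $i\ge j$. Hence $s_j(a)\ge s_j(b)$, and
$s_j(a)\ge s_j(b)+2$ if $\Omega(a)$ is odd. By \eqref{eq:digits}, the number
$\phi_j(g_{\Omega(a)}(y(b)))$ equals $s_j(b)$ in the even case, and is at most $s_j(b)+\frac32$ in
the odd case. In both cases it is at most $s_j(a)\le\phi_j(y(a))$, so
$y(a)\le g_{\Omega(a)}(y(b))$. Also $\phi_j(g_{\Omega(a)}(1))\le2\le s_j(a)$. By
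Lemma~\ref{lem:gates}(b),
\[
\Phi(a)\ge y(a)=1/\phi_J(y(a))\ge1/(4n+2).
\]

\step{The ascending net.} Complement the system by exchanging $\land$ with $\lor$, $\Diamond$ with
$\Box$, and $\top$ with $\bot$, and adding one to all priorities. Apply (a), and take the dual
net. If the original system has no $\Box$, the net from (a) uses only min aggregation, so its dual
is a max net.
\end{proof}

The gates and their duals come from a countable list $\gamma_0,\gamma_1,\dots$ that does not
depend on the formula. So a single non-decreasing activation $\rho$ serves all formulas: put
$\rho(2i+y)=2i+\gamma_i(y)$ for $y\in[0,1]$ and interpolate linearly. The ascending max nets of
part (b) satisfy the hypotheses of Bonet's theorem on monotone nets, whose proof uses only
continuity and monotonicity. They thus have every \textsc{Ratchet} property except a finite
vocabulary.

\begin{corollaryrep}\label{cor:mso}
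An MSO-definable query on finite directed graphs is computed by a monotone net iff it is
definable in \Lmu.
\end{corollaryrep}
\begin{proof}
One direction is Theorem~\ref{thm:full}. For the other, every query computed by a net is invariant
under bisimulation. An MSO-definable query that is invariant under bisimulation on finite graphs
is definable in \Lmu\ on finite graphs \citep{cdk}.
\end{proof}

The gates $g_{2j}$ have infinitely many isolated fixed points, so they are not tame. For the first
levels of the hierarchy, simpler gates suffice.

\begin{theoremrep}[Low levels]\label{thm:low}
With the readout ``register $q_0$ has a positive limit'':
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item every system of index $[0,1]$ is computed by its gate net with the linear gates $g_0(y)=y$
and $g_1(y)=y/2$;
\item every system of index $[0,2]$ is computed by its gate net with the tame gates $g_0(y)=y$,
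$g_1(y)=y-y^3/3$ and $g_2(y)=\min(1,y+y^2)$.
\end{enumerate}
\end{theoremrep}
\begin{proof}
A composition whose largest priority is odd consists of copies of $g_0$ and at least one $g_1$, so
Lemma~\ref{lem:gates}(a) applies. It remains to give $y$ for Lemma~\ref{lem:gates}(b). For part
(a), take $y(a)=2^{-1-\sigma_0(a)}$ and use \eqref{eq:sig}.

For part (b), let $\varepsilon=1/(4n)$ and $y(a)=\varepsilon-\varepsilon^3\sigma_0(a)$. Then
$\varepsilon\ge y(a)\ge\varepsilon-\varepsilon^2/4\ge\varepsilon/2$, and
$g_p(1)\ge\frac23\ge y(a)$. Let $b\in\nxt(a)$. If $\Omega(a)=0$, then $y(b)\ge y(a)$. If
$\Omega(a)=1$, then $g_1(y(b))\ge y(b)-\varepsilon^3\ge y(a)$. If $\Omega(a)=2$, then
$g_2(y(b))\ge\varepsilon-\varepsilon^2/4+(\varepsilon/2)^2=\varepsilon\ge y(a)$.
\end{proof}

\subsection{Examples}

Let the atomic types be red and black, and let
\[
\psi=\nu Y.\mu X.\bigl((\red\land\Diamond Y)\lor(\black\land\Diamond X)\bigr)
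\]
say that some path visits red vertices infinitely often. Its system has one state, with priority
$2$ at red vertices and $1$ at black ones. By Theorem~\ref{thm:low}(b), a net of width one
computes $\psi$. Each vertex starts at $1$ and repeatedly takes the maximum $y$ of its successors.
A red vertex outputs $\min(1,y+y^2)$ and a black vertex outputs $y-y^3/3$. However long a cycle
is, the quadratic gain at one red vertex outweighs all the cubic losses once $y$ is small enough.

The obvious extension to priority $3$ fails. Suppose $g_3(y)=y/2$. On a cycle with one vertex of
priority $3$ and many of priority $2$, the gate $g_2$ repairs the loss, and the limit is positive
although Odd wins. The fixed points of the gates in \eqref{eq:gates} prevent such repairs. The
next section shows that, for descending max nets, no number of additional tame registers can
replace them.

\section{Barriers}

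Both proofs exploit set-based aggregation. A vertex can be given extra successors that do not
change the answer but dominate the maximum, so that only values exceeding them remain visible.

\subsection{Piecewise-Linear Nets}

Let $\psi$ be as above, and let $\chi=\Diamond(\Diamond\psi\land\Diamond\neg\psi)$. We find extra
successors that hide the effect of any single red vertex after a bounded number of black steps. In
a piecewise-linear net, whatever still exceeds them then decays exponentially along black
vertices, and a red vertex amplifies it only by a constant factor. So nothing survives on a long
cycle with one red vertex.

\begin{theoremrep}[Piecewise-linear barrier]\label{thm:pl}
For every piecewise-linear descending monotone net there are pointed graphs $\win\vDash\psi$ and
$\lose\nvDash\psi$ with $\Phi(\win)\le\Phi(\lose)$. Consequently:
\begin{enumerate}[leftmargin=*,label=(\alph*)]
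\item no such net computes $\psi$ with a readout that accepts an upward-closed set of values, and
no such max net computes $\psi$ with any readout;
\item no piecewise-linear monotone net, ascending or descending, computes $\chi$ with any readout.
\end{enumerate}
\end{theoremrep}
\begin{proof}
We extend $G_\alpha$ to all non-negative arguments by clipping them at $1$. This preserves
Lemma~\ref{lem:local}(a). We use one fact about a map $P$ that is semilinear, non-decreasing and
continuous from above. For each $y$, and all $s\ge\zero$ in a small enough cube,
\begin{equation}\label{eq:hom}
P(y+ts)-P(y)=t\,\bigl(P(y+s)-P(y)\bigr)\qquad(0\le t\le1).
\end{equation}
Indeed, near $y$ the finitely many cells on which $P$ is affine are cones with apex $y$. By
continuity from above, each affine piece that meets the cube takes the value $P(y)$ at $y$.

\step{Masks.} A \emph{mask} is a finite nonempty set $S$ of pointed graphs that violate $\psi$.
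Let $M$ and $m$ be the maximum and minimum of their values. A vertex of type $\alpha$ whose
successors are the roots of $S$ and one further vertex of value $y$ has value
\[
h_\alpha(y)=G_\alpha(M\vee y,\ m\wedge y).
\]
Put $A(y)=G_\black(M\vee y,m)$, so that $h_\black\le A$. The \emph{loop} of $S$ is a black vertex
with edges to itself and to the roots of $S$. It violates $\psi$. Let $\lambda$ be its value, and
call $S$ \emph{closed} if $m\le\lambda\le M$. Adding its loop to any mask gives a closed mask with
the same $\lambda$, because the old and new loops are bisimilar.

For a closed mask we have $A(M)=A(\lambda)=G_\black(M,m)=\lambda$, and
\begin{equation}\label{eq:post}
y\le A(y)\ \Longrightarrow\ y\le\lambda .
\end{equation}
To see this, put $y'=y\vee\lambda$. Then $y'\le A(y')$, and $A(y')=h_\black(y')$ because
$y'\ge m$. Lemma~\ref{lem:local}(b), applied to the loop, gives $y'\le\lambda$. By
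\eqref{eq:post} and continuity from above, $A^k(\one)$ decreases to $\lambda$.

Call register $i$ \emph{slack} if $\lambda_i<M_i$. Fix a closed mask $S$ with as many slack
registers as possible.

\step{Step 1: a single red vertex is eventually hidden.} Let $y_k=h_\black^k(h_\red(M))$. We claim
that $y_{k_0}\le M$ for some $k_0$.

The vector $y_0=G_\red(M,m)$ is the value of a red vertex with edges to $S$. The vector $y_{k+1}$
is the value of a black vertex with edges to $S$ and to the vertex for $y_k$. All these pointed
graphs violate $\psi$. Add the one for $y_k$ to $S$. The new mask has maximum $M^k=M\vee y_k$ and
minimum at most $m$, so the value $\lambda^k$ of its loop satisfies
\begin{equation}\label{eq:newloop}
\lambda^k\le G_\black(M^k\vee\lambda^k,\ m).
\end{equation}
Since $y_k\le A^k(\one)$, we have $\limsup_k y_k\le\lambda$ and $M^k\to M$. By
\eqref{eq:newloop} and Lemma~\ref{lem:local}(a), every limit point $y$ of the $\lambda^k$
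satisfies $y\le A(y)$. Hence $\limsup_k\lambda^k\le\lambda$.

Take $k$ so large that $(y_k)_i<M_i$ and $\lambda^k_i<M_i$ for all slack registers $i$ of $S$.
Close the new mask by adding its loop. Its slack registers are those with $\lambda^k_i<M^k_i$.
They include the slack registers of $S$, so by the choice of $S$ there are no others. A register
with $M^k_i>M_i$ is not slack in $S$, and therefore has $\lambda^k_i\ge M^k_i$. Thus
$M^k\le M\vee\lambda^k$. Now \eqref{eq:newloop} gives $\lambda^k\le A(\lambda^k)$, so
$\lambda^k\le\lambda\le M$ by \eqref{eq:post}. It follows that $M^k\le M$, that is, $y_k\le M$.

\step{Step 2: any excess decays exponentially.} For $s\ge\zero$, let
$H(s)=(A(M+s)-M)\vee\zero$. For small $s$, the slack registers of $H(s)$ vanish, and the others
agree with $A(M+s)-A(M)$. By \eqref{eq:hom}, there is $\varepsilon_0\in(0,1]$ such that
$H(ts)=tH(s)$ for $s\in[0,\varepsilon_0]^W$ and $t\in[0,1]$.

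Only $s=\zero$ satisfies $s\le H(s)$. Indeed, for such an $s$, the vector $y=A(M+s)$ has
$M\vee y=M+H(s)\ge M+s$. So $A(y)\ge y$, whence $y\le\lambda\le M$ and $H(s)=\zero$.

For $\varepsilon>0$, let $\eta_\varepsilon$ be the greatest fixed point of
$s\mapsto\varepsilon_0\one\wedge(H(s)+\varepsilon\one)$. As $\varepsilon$ decreases to $0$, these
vectors decrease to some $s$ with $s\le H(s)$, hence to $\zero$. Fix $\varepsilon<1$ such that all
registers of $\eta=\eta_\varepsilon$ are below $\varepsilon_0$. Then
$\eta=H(\eta)+\varepsilon\one$. So all registers of $\eta$ are positive, and
$H(\eta)\le\theta\eta$ for $\theta=1-\varepsilon$. Therefore
\begin{equation}\label{eq:decay}
y\le M+t\eta\ \Longrightarrow\ h_\black(y)\le M+\theta t\eta\qquad(0\le t\le1).
\end{equation}

\step{Step 3: the long cycle.} Apply \eqref{eq:hom} to $h_\black^{k_0}\circ h_\red$ at $M$. By
Step~1 and the positivity of $\eta$, there are $L\ge1$ and $t_0\in(0,1/L]$ with
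\[
h_\black^{k_0}\bigl(h_\red(M+t\eta)\bigr)\le M+Lt\eta\qquad(0\le t\le t_0).
\]
Choose $K\ge k_0$ with $A^K(\one)\le M+t_0\eta$ and $L\theta^{K-k_0}<1$. Take a cycle with one red
and $K$ black vertices, each of which also has edges to $S$. The successor of the red vertex on
the cycle has a value $z$ with $z=h_\black^K(h_\red(z))\le A^K(\one)$. Let $t\in[0,t_0]$ be least
with $z\le M+t\eta$. By \eqref{eq:decay}, $z\le M+L\theta^{K-k_0}t\eta$. Hence $t=0$ and $z\le M$.

Let $\win$ be a black vertex with edges to $S$ and to this vertex of the cycle, and let $\lose$ be
the loop of $S$. Then $\win\vDash\psi$, $\lose\nvDash\psi$, and
$\Phi(\win)=h_\black(z)\le A(M)=\lambda=\Phi(\lose)$.

\step{Consequences.} An upward-closed set that contains $\Phi(\win)$ contains $\Phi(\lose)$.
Consider black vertices $v_1,v_2,v_3$ with successor sets $\{\win\}$, $\{\win,\lose\}$ and
$\{\lose\}$. In a max net, $v_2$ and $v_3$ have the same value, but only $v_2$ satisfies $\psi$.
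This proves (a).

In any case $\Phi(v_1)\le\Phi(v_2)\le\Phi(v_3)$. So black vertices with successor sets
$\{v_1,v_3\}$ and $\{v_1,v_2,v_3\}$ see the same maximum and minimum, and have the same value.
Only the second satisfies $\chi$. This proves (b) for descending nets. An ascending net gives two
pointed graphs the same value iff its dual does.
\end{proof}

\subsection{Tame Nets}

Use four atomic types $1,2,3,\conj$, and let $\Theta$ be the query ``Even wins the following game
from $u$''. A vertex of type $p\in\{1,2,3\}$ has priority $p$, and Even moves to a successor. A
vertex of type $\conj$ has priority $1$. There, Odd names a type in $\{2,3\}$, and Even moves to a
successor of that type. Even loses if she cannot move.

This is a $\Diamond$-system of index $[1,3]$. It has states $q_0,q_2,q_3$, with
$\delta_p(q_0)=\Diamond q_0$ and $\delta_\conj(q_0)=\Diamond q_2\land\Diamond q_3$. The state $q_p$
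has priority $1$, and passes to $q_0$ at type $p$ and to $\bot$ elsewhere.

The proof studies sets of values that are closed under contexts in which Even cannot win by
herself. Priority $3$ forces an infinite descending chain of such sets, each containing the value
of a winning vertex. In the nets of Theorem~\ref{thm:full}, the steps of the staircases provide
such a chain. Tameness turns the chain into a continuous curve, and we show that a continuous
curve is incompatible with priority $2$ outweighing priority $1$.

\begin{theoremrep}[Tame barrier]\label{thm:tame}
No tame descending monotone max net computes $\Theta$, with any readout.
\end{theoremrep}
\begin{proof}
Suppose that one does, and write $G_\alpha(M)$ for its local maps. A \emph{winner} is a pointed
graph in $\Theta$.

\step{Boxes.} A \emph{box} is a nonempty subset $I\subseteq[0,1]^W$ that is closed downwards and
under $\vee$. Equivalently, it is a product of nonempty initial segments $I_i$ of $[0,1]$. A box
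is described by $W$ reals and $W$ bits, so first-order formulas can quantify over boxes. The box
\emph{generated} by a set consists of the vectors that lie below the maximum of finitely many of
its members.

For $p\in\{2,3\}$, let $\bar p=5-p$, and let $E_p$ be the box generated by the values of all
pointed graphs whose root has type $p$. Define
\[
\Lambda(y)=\text{the greatest $z$ with }z\le G_1(z\vee y),\qquad
C_p(y,y')=G_\conj\bigl(G_p(y)\vee y'\bigr).
\]
Note that $G_1(y)\le\Lambda(y)$. Call a box $I$ \emph{stable} if it contains $\Lambda(y)$ and
$C_p(y,y')$ for all $y\in I$, $p\in\{2,3\}$ and $y'\in E_{\bar p}$. Stability is first-order
definable with parameters, and intersections of stable boxes are stable.

Let $\mathcal F$ be the family of stable boxes that contain the value of a winner. It contains
$[0,1]^W$. It is also closed under finite intersections. Indeed, let $\win,\win'$ be winners with
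values in stable boxes $I,I'$. Take a vertex of type $\conj$ with two successors: a vertex of type
$2$ pointing to $\win$, and a vertex of type $3$ pointing to $\win'$. It is a winner, and its value
lies in $I$ by stability under $C_2$ and in $I'$ by stability under $C_3$.

\step{Step 1: $\mathcal F$ has no least element.} Suppose that $I^*$ is least, and let $\win$ be a
winner with value in $I^*$. Define a class $\mathcal C$ of pointed graphs inductively, using
disjoint copies throughout.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item The \emph{seed} is in $\mathcal C$. Its root has type $\conj$ and two successors: an
\emph{inner} vertex of type $3$ pointing to $\win$, and a vertex of type $2$ with a self-loop.
\item For finite nonempty $T\subseteq\mathcal C$, a vertex of type $1$ with edges to itself and to
the roots of $T$ is in $\mathcal C$.
\item Let $T$ be as in (ii), let $p\in\{2,3\}$, and let $Y$ be a finite nonempty set of pointed
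graphs with roots of type $\bar p$. A vertex of type $\conj$ is in $\mathcal C$ if its successors
are the roots of $Y$ and an \emph{inner} vertex of type $p$ that points to the roots of $T$.
\end{enumerate}
Write $\Phi(T)$ for the maximum of the values of $T$. By Lemma~\ref{lem:local}(b), the graphs in
(ii) and (iii) have values $\Lambda(\Phi(T))$ and $C_p(\Phi(T),\Phi(Y))$. So the box generated by
the values of $\mathcal C$ is stable. The seed is a winner, so this box is in $\mathcal F$ and
contains $I^*$. Hence $\Phi(\win)\le\Phi(T)$ for some finite nonempty $T\subseteq\mathcal C$.

Take the disjoint union of the members of $T$. In every seed used in their construction, replace
the edge from the inner vertex to $\win$ by edges to all roots of $T$. Since
$\Phi(\win)\le\Phi(T)$, the old values satisfy the inequalities of Lemma~\ref{lem:local}(b) in the
new graph. So the maximum of the new values of the roots is at least $\Phi(\win)$.

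Odd wins from each of these roots by always naming the type of the inner vertex. Then a play either
stays forever on a self-loop of type $1$, or passes through infinitely many seeds and sees
priority $3$ infinitely often. Now compare a vertex of type $1$ that points to these roots with one
that also points to a copy of $\win$. They have the same value, but only the second is a winner.
This is a contradiction.

\step{Step 2: a continuous curve of stable boxes.} Let $D=\bigcap\mathcal F$. This box is stable,
and by Step~1 it contains no value of a winner. Let $U$ be the set of registers $i$ such that no
$I\in\mathcal F$ has $I_i=D_i$. Since $\mathcal F$ is closed under finite intersections, $U$ is
nonempty.

For $i\in U$, the segment $D_i$ has the form $[0,d_i]$ with $d_i<1$. For if $D_i$ were half-open,
some member of $\mathcal F$ would omit its endpoint, and would agree with $D$ in register $i$. For
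small $t>0$, let
\[
B(t)=\prod_{i\in U}[0,d_i+t]\times\prod_{i\notin U}D_i,
\]
and let $I(t)$ be the least stable box containing $B(t)$. The family $I(t)$ is definable and
non-decreasing in $t$.

Each $B(t)$ contains a member of $\mathcal F$, obtained by intersecting one suitable member per
register. So $I(t)\in\mathcal F$. Conversely, each $I\in\mathcal F$ contains $B(t)$, and hence
$I(t)$, for all small enough $t$. Therefore $\bigcap_t I(t)=D$, and for small $t$ we have
$I(t)_i=D_i$ for all $i\notin U$.

For $i\in U$, the definable function $M_i(t)=\sup I(t)_i$ is larger than $d_i$ and tends to $d_i$
as $t\to0$. By the Monotonicity Theorem, there is $t_0>0$ such that all these functions are
continuous and strictly increasing on $(0,t_0)$. We also take $t_0$ so small that $I(t)_i=D_i$ for
$i\notin U$ on this interval.

\step{Step 3: a winning cycle cannot rest on the curve.} Take a winner $\win$ with value in
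$I(t_0/2)$, and let $K=2^W$. Build a graph with a vertex $v_0$ of type $\conj$ and vertices
$v_1,\dots,v_K$ of type $1$, where $v_k$ points to $v_{k-1}$. The vertex $v_0$ has two successors:
a vertex of type $2$ pointing to $v_K$, and a vertex of type $3$ pointing to $\win$. Every $v_k$
is a winner. Their values $y^k$ satisfy
\[
y^k=G_1(y^{k-1})\quad(1\le k\le K),\qquad
y^0=G_\conj\bigl(G_2(y^K)\vee G_3(\Phi(\win))\bigr).
\]
By stability under $C_3$, we have $y^0\in I(t_0/2)$. By stability under $\Lambda$ and $C_2$, a
stable box that contains one $y^k$ contains all of them. So $\tau=\inf\{t\mid y^k\in I(t)\}$ does
not depend on $k$. We have $\tau\le t_0/2$, and $\tau>0$ because $D$ contains no value of a winner.

For $i\notin U$ we have $y^k_i\in D_i$. For $i\in U$, continuity gives $y^k_i\le M_i(\tau)$. Let
\[
U_k=\{i\in U\mid y^k_i=M_i(\tau)\}.
\]
By continuity again, there is $t'\in(0,\tau)$ such that $y^k_i<M_i(t')$ for all $k$ and all
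$i\in U\setminus U_k$.

By the pigeonhole principle, $U_k=U_l$ for some $k<l$. Let $y$ be $y^k$ with the registers in
$U_k$ set to zero. Then $y\in I(t')$ and $y^k\le y\vee y^l$. Put $z=y^{k+1}\vee\dots\vee y^l$. All
of $y^k,\dots,y^{l-1}$ lie below $z\vee y$, so $z\le G_1(z\vee y)$. Hence
$y^l\le z\le\Lambda(y)\in I(t')$. This contradicts $t'<\tau$.
\end{proof}

Table~\ref{tab} follows from Theorems~\ref{thm:full}, \ref{thm:low}, \ref{thm:pl} and
\ref{thm:tame}. In particular, for descending max nets, its three classes of updates compute
strictly increasing classes of \Lmu\ queries.

\section{Nets with Finite Vocabulary}

The barriers concern monotonicity, and not ReLU as such. We now keep the vocabulary finite and
give up monotonicity. A \emph{ReLU net} is a max net whose updates are feed-forward ReLU networks
with rational weights, that is, a net with a multi-layer recurrent block.

For a system with priorities in $[0,d]$, consider the iteration
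\begin{equation}\label{eq:anneal}
z^{(k+1)}(a)=\clip\Bigl(\delta[z^{(k)}](a)+(-1)^{\Omega(a)}\,w_{\Omega(a)}(k)\Bigr),
\end{equation}
where $\clip$ truncates to $[0,1]$. Call positive sequences $w_0,\dots,w_d$ a \emph{schedule} if
they are non-increasing, tend to $0$, and satisfy
\[
w_p(k)/w_{p+1}(k)\to0\quad(p<d),\qquad \textstyle\sum_k w_0(k)=\infty .
\]
The reduction from parity to mean-payoff games uses weights whose ratios are about $n$
\citep{jur98}. A schedule reaches such ratios without knowing $n$. Its weights vanish, so they
leave no trace in the limit, but they vanish slowly enough to decide the game.

\begin{lemmarep}[Schedules]\label{lem:schedule}
For every schedule and every initial valuation, the iteration \eqref{eq:anneal} converges to $1$
on Even's region and to $0$ on Odd's region.
\end{lemmarep}
\begin{proof}
We treat Even's region. The argument for Odd's region is the same, applied to $1-z$ and using
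\eqref{eq:odd}. Consider only $k$ so large that $w_{p+1}(k)\ge2n\,w_p(k)$ for all $p<d$. Let
$\varepsilon_k=w_0(k)/(2n)$, and give position $a$ the weight
\[
c_k(a)=(-1)^{\Omega(a)}w_{\Omega(a)}(k)-\varepsilon_k .
\]
A simple $\nxt$-cycle has an even largest priority $p$. Its odd priorities contribute at least
$-w_p(k)/2$ in total, and so do the terms $-\varepsilon_k$. So its weight is non-negative.

Let $\pi_k(a)\le0$ be the least weight of a possibly empty finite $\nxt$-path from $a$. It is
attained on a path without repetitions. Hence $\pi_k(a)\to0$, and
\[
|\pi_{k+1}(a)-\pi_k(a)|\le\xi_k:=(n+1)\textstyle\sum_p\bigl(w_p(k)-w_p(k+1)\bigr),
\]
where $\sum_k\xi_k<\infty$. Moreover, $\pi_k(a)\le c_k(a)$, and $\pi_k(a)\le c_k(a)+\pi_k(b)$ for
$b\in\nxt(a)$.

Let $\beta_k$ be the minimum of $1$ and all the numbers $z^{(k)}(a)-\pi_k(a)$, for $a$ in Even's
region. By \eqref{eq:even} and the last two inequalities,
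\[
z^{(k+1)}(a)\ge\min\bigl(1,\ \beta_k+\varepsilon_k+\pi_k(a)\bigr)
\ge\min(1,\beta_k+\varepsilon_k)+\pi_k(a).
\]
So $\beta_{k+1}\ge\min(1,\beta_k+\varepsilon_k)-\xi_k$. Fix a large $K$, and for $k\ge K$ put
$\beta'_k=\beta_k+\sum_{K\le i<k}\xi_i$. Then $\beta'_{k+1}\ge\min(1,\beta'_k+\varepsilon_k)$.
Since $\sum_k\varepsilon_k=\infty$, we get $\beta'_k\ge1$ from some point on. Thus
$\liminf_k\beta_k\ge1-\sum_{i\ge K}\xi_i$. Letting $K\to\infty$ gives $\beta_k\to1$, and hence
$z^{(k)}(a)\to1$.
\end{proof}

\begin{theoremrep}[Finite vocabulary]\label{thm:vocab}
For every system one can construct a converging regular ReLU net of width $O(|Q|+d)$ whose
vocabulary consists of Boolean vectors, and which has a register with limit $1$ on accepted
pointed graphs and limit $0$ on all others.
\end{theoremrep}
\begin{proof}
\step{The clock.} We first generate a schedule with $2d+4$ registers $x_p,x'_p$ ($0\le p\le d$)
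and $e,e'$, which do not read the neighbors. Let $r_p=2^{d+1-p}$ and $R=2^{d+2}$. Initially
$x_p=e=1$ and $x'_p=e'=0$. In one step, compute
\[
m_p=\min(x_p,e),\quad m'_p=\min(x'_p,e'),\quad
s=\ReLU\bigl(e-\textstyle\sum_p x_p\bigr),\quad s'=\ReLU\bigl(e'-\textstyle\sum_p x'_p\bigr),
\]
and update simultaneously
\[
x_p:=x_p-m_p+\frac{m'_p}{r_p},\quad x'_p:=x'_p-m'_p+\frac{m_p}{r_p},\quad
e:=e-s+\frac{s'}{R},\quad e':=e'-s'+\frac{s}{R}.
\]
Let $w_p=x_p+x'_p$, which never increases.

The run splits into epochs $j=0,1,\dots$. Up to exchanging primed and unprimed registers, epoch $j$
starts with $e=R^{-j}$, $x_p=r_p^{-j}$, and all primed registers zero. Each $x_p$ is then a
multiple of $e$. In each step, every nonzero $x_p$ loses $e$ and the corresponding $x'_p$ gains
$e/r_p$. Meanwhile $s=s'=m'_p=0$. After $(R/2)^j$ steps, the largest register $x_d=2^{-j}$ is
exhausted, and so are the others. In the next step $s=e$, and epoch $j+1$ starts with the roles
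exchanged.

Throughout epoch $j$ we have $r_p^{-j-1}\le w_p\le r_p^{-j}$. So
$w_p/w_{p+1}\le r_{p+1}2^{-j}$. Since $r_0=R/2$, the sum of $w_0$ over the epoch is at least
$1/r_0$. Thus the $w_p$ form a schedule. All clock registers stay in $[0,1]$ and tend to $0$.

\step{The net.} Each vertex holds a clock and, for each state $q$, two registers $z_q$ and
$1-z_q$, with $z_q=0$ initially. The max aggregate of $z_q$ evaluates $\Diamond q$. One minus the
max aggregate of $1-z_q$ evaluates $\Box q$, also at vertices without successors. Pairwise max and
min, and clipping, are ReLU networks. So a ReLU net performs \eqref{eq:anneal}, where we clip all
outputs to $[0,1]$ so that the update is defined on the whole cube. By Lemma~\ref{lem:schedule},
its value at $u$ is $(z,\one-z,\zero)$, where $z_q=1$ if Even wins from $(u,q)$ and $z_q=0$
otherwise.

\step{Vocabulary and regularity.} Let $S$ be a set of Boolean vectors of this form. The iteration
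that defines $F_\alpha(S)$ is \eqref{eq:anneal} for a game on a single vertex, in which each modal
atom is replaced by $\top$ or $\bot$ according to $S$. By Lemma~\ref{lem:schedule}, $F_\alpha(S)$
exists and is again of this form. So the vocabulary is Boolean.

Now let $S$ be the set of values of the successors of $u$. A modal atom is then replaced by $\top$
iff Even wins the original game from that atom at $u$. The winner of $(u,q)$ can follow the
original strategy in the single-vertex game. The play is either a play of the original game, or it
stops at a modal atom from which that player wins. So the two games have the same winners, and
$\Phi_u=F_{\atp(u)}(S)$.
\end{proof}

As in Corollary~\ref{cor:mso}, it follows that regular nets with finite vocabulary compute exactly
\Lmu\ within MSO.

\section{Related Work}

\paragraph{\citet{bonet}}
introduces regularity, vocabulary and admissibility, and supplies the question studied here. His
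barrier assumes all of regularity, finite vocabulary and admissibility, so our results do not
contradict it. Theorem~\ref{thm:full}(b) keeps everything except finiteness, and computes all four
queries of his barrier up to complement. Theorem~\ref{thm:vocab} keeps everything except
admissibility. It shows that, contrary to the suggestion in his conclusions, alternation requires
neither an infinite vocabulary nor a nested notion of convergence. Our barriers use a different
method from his, since infinitely many values defeat the comparison of a long path with a
self-loop.

\paragraph{Halting and converging recurrent GNNs.}
\citet{bollen25} express the graded $\mu$-calculus with sum aggregation and a halting classifier.
\citet{bollen26} remove the classifier on undirected graphs. Their nets can count, and they
stabilize exactly after finitely many steps. Ours do not count and converge only asymptotically.
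In return, they work on directed graphs, and they never test whether an inner fixed point has been
reached. \citet{pflueger}, \citet{ahvonen} and \citet{rosenbluth} characterize recurrent GNNs under
other acceptance conditions, without restricting the updates to be monotone. See \citet{survey} for
a survey.

\paragraph{Monotone GNNs.}
\citet{tena22} relate monotone max GNNs of bounded depth to Datalog, and \citet{walega} relate
monotone GNNs to preservation theorems for modal logic. We are not aware of earlier results that
place monotone recurrent GNNs in the alternation hierarchy.

\paragraph{Parity games over the reals.}
Our upper bounds build on known ideas. Theorem~\ref{thm:full} embeds signatures, or progress
measures \citep{se,jur00}, into the unit interval. That positional objectives can be described by
monotone maps on an ordered set is the theme of \citet{ohlmann}; see also \citet{kozachinskiy} for
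continuous payoffs. What we add is a single continuous embedding that works for all graph sizes.
Lemma~\ref{lem:schedule} is a time-varying form of the reduction of \citet{jur98}, and is close in
spirit to the nested limits of discount factors of \citet{dealfaro}. Step~2 of the proof of
Theorem~\ref{thm:pl} is an argument from nonlinear Perron--Frobenius theory \citep{gaubert}.
\citet{bolte} use o-minimality to prove that values of stochastic games converge, whereas we use
it to bound expressive power.

\section{Conclusions}

Convergence that is guaranteed by monotonicity is compatible with the whole modal $\mu$-calculus.
The obstacle lies in the activation function. For descending max nets, piecewise-linear updates
fail at the Büchi condition, and tame updates fail one level higher. Continuous updates have no
such limit. Without monotonicity, ReLU and a Boolean vocabulary suffice.

The results have limitations. All constructions use exact real arithmetic and converge
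asymptotically. The monotone nets have no uniform margin, and this cannot be repaired. A
descending net whose register stays a fixed distance below the threshold on all rejected inputs
rejects after finitely many rounds, so it cannot compute even reachability. The converse direction
of Corollary~\ref{cor:mso} assumes MSO-definability and does not extract a formula from the
weights.

Two questions remain open. The tame barrier is proved only for descending max nets and their
duals, and we do not know whether it extends to ascending max nets or to nets with both
aggregators. Also, Table~\ref{tab} identifies the last level of the hierarchy that each class
contains in full, but not the exact set of formulas that it computes.

\end{document}
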